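# The Free Energy of the Dilute Hopfield Model at Arbitrary Load on Inhomogeneous Random Graphs

Claude

*Autonomous unpublished manuscript*

We consider the Hopfield model with $m$ patterns on a random graph with $N$ vertices, in which $i$ and $j$ are linked with probability $p\,w(i/N,j/N)$. Suppose that $Np\to\infty$, that $p$ converges, and that the load $m/Np$ has a finite limit. We show: (1) At every temperature the free energy converges almost surely, and its limit is given by a variational formula of Parisi type. The kernel $w$ need not be positive definite. (2) A small field along one pattern makes the overlap with that pattern concentrate and all other overlaps vanish. For $w\equiv1$ the limit in (1) is the Curie–Weiss free energy only at zero load, as Bovier and Gayrard conjectured. The main technical step is a pair of matching bounds for a block model with bounded pattern potentials.

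**KEY WORDS:** Hopfield model; random graphs; Parisi formula; cavity method.

## 1. INTRODUCTION

Let $w:[0,1]^2\to[0,1]$ be symmetric and Riemann integrable, and put $w_{ij}=w(i/N,j/N)$. Let $p=p(N)\in(0,1]$ and $m=m(N)\ge1$. The dilute Hopfield model has the Hamiltonian

$$H_N(\sigma)=-\frac1{Np}\sum_{i<j}\varepsilon_{ij}\sum_{\mu=1}^m\xi_i^\mu\xi_j^\mu\sigma_i\sigma_j-h\sum_i\xi_i^1\sigma_i,\qquad\sigma\in\{\pm1\}^N\tag{1.1}$$

Here $h\ge0$, the $\xi_i^\mu$ are uniform signs, $\varepsilon_{ij}\in\{0,1\}$ has mean $pw_{ij}$, and all these variables are independent. Different values of $N$ may be coupled in any way. For $\beta>0$ we set

$$Z_N(\Omega)=2^{-N}\sum_{\sigma\in\Omega}e^{-\beta H_N(\sigma)},\qquad Z_N=Z_N(\{\pm1\}^N),\qquad f_N=-\frac{\ln Z_N}{\beta N}$$

We first recall what is known. For $w\equiv1$, Bovier and Gayrard [5] proved that $f_N$ converges to the Curie–Weiss free energy $f_{\rm CW}$ if $Np\to\infty$ and $m/Np\to0$. They conjectured that the second condition is optimal. They also found the limit law of the overlaps for $m<\log_2N$; the tools to remove this restriction came in [6]. At positive load, replica calculations treat dilution as Gaussian synaptic noise [16, 18], and they have been extended to structured architectures [7].

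On the complete graph, positive load was settled recently. Barra and Durante [3] proved that the limit exists, and Ali, Boursier, Chen, Ho, Issa and Mourrat [2] computed it. Both papers turn the model into a bipartite spin glass by a Hubbard–Stratonovich transformation. Formulas are also known for nonconvex multi-species Gaussian models [4, 9], for the Ising perceptron [11], and for orthogonally invariant couplings [12].

Here we compute the limit for every kernel $w$, assuming only that

$$Np\to\infty,\qquad p\to\bar p\in[0,1],\qquad m/Np\to\alpha\in[0,\infty)\tag{1.2}$$

For $w\equiv1$, the case $\alpha=0$ is that of [5], and the case $p=1$ is that of [2]. General kernels describe modular, layered, bipartite and distance-dependent networks. These have no orthogonal invariance, even with Gaussian patterns, and an indefinite $w$ admits no real Hubbard–Stratonovich transformation.

The formula requires some notation. Call $w$ a *block kernel* if it has a constant value $w_{ss'}$ on each square of a uniform $K\times K$ grid. In that case put $\gamma=\alpha\bar p$, $B=(\beta w_{ss'}/K)$ and $b_{ss'}=\alpha\beta^2w_{ss'}(1-\bar pw_{ss'})$. For $\chi\in[0,1]^K$, also regarded as a diagonal matrix, let

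$$G_0(\chi)=\sum_{j\ge2}\frac{\operatorname{tr}(B\chi)^j}j=-\ln\det(1-B\chi)-\operatorname{tr}B\chi,\qquad\Theta(\chi)=\frac{\chi\cdot b\chi}{2K^2},\qquad G=\gamma G_0+\Theta$$

A *path* is a bounded nondecreasing function $[0,1)\to[0,\infty)$. A step path, or a vector of step paths, takes the value $q_l$ on $[\zeta_l,\zeta_{l+1})$, where $0=\zeta_0<\dots<\zeta_{k+1}=1$. Given $F_k$, define

$$F_{l-1}(x)=\zeta_l^{-1}\ln\mathbb E\exp\zeta_lF_l\big(x+\sqrt{q_l-q_{l-1}}\,z\big)\tag{1.3}$$

Here $z$ is standard Gaussian, products are taken coordinatewise, $q_{-1}=0$, and for $l=0$ the right side means $\mathbb EF_0(x+\sqrt{q_0}z)$. For a scalar path, let $\Phi(q,x)=F_{-1}(x)$ with $F_k=\ln\cosh-q_k/2$.

Let $\mathcal Q$ be the set of $K$-tuples of step paths, and $\mathcal R$ the subset with values in $[0,1]^K$. Write $[q,r]=K^{-1}\sum_s\int_0^1q^sr^s$. For $a\in[0,1)^K$ define

$$\phi(a,q)=\frac1K\sum_s\inf_x\{\Phi(q^s,x)-a_sx\},\qquad S(a,r)=\sup_{q\in\mathcal Q}\Big\{\phi(a,q)+\frac12[q,r]\Big\}$$

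Note that $S\ge-\ln2$. Since $\Phi$ is even in $x$, the infimum may be restricted to $x\ge0$, so $S$ is nonincreasing in each $a_s$.

For $r\in\mathcal R$ put $r_{k+1}=\mathbf 1$, $\chi_l=\sum_{j=l+1}^{k+1}\zeta_j(r_j-r_{j-1})$, and

$$\mathcal E_G(r)=\frac12r_0\cdot\nabla G(\chi_0)+\sum_{l=1}^{k+1}\frac{G(\chi_{l-1})-G(\chi_l)}{2\zeta_l}\tag{1.4}$$

If $\gamma>0$ and the spectral radius $\lambda(r)$ of $B\chi_0$ is at least one, we set $\mathcal E_G(r)=\infty$. If $\gamma=0$, then $G=\Theta$. Finally, let

$$\Gamma(a)=\inf_{r\in\mathcal R}\{\mathcal E_G(r)+S(a,r)\},\qquad\mathcal P(w,h)=\sup_{a\in[0,1)^K}\Big\{\frac{a\cdot Ba}{2K}+\frac{\beta h}K\sum_sa_s+\Gamma(a)\Big\}\tag{1.5}$$

**Theorem 1.** Assume (1.2). For all $\beta>0$ and $h\ge0$,

$$\lim_{N\to\infty}(-\beta f_N)=\mathcal P(w,h)\qquad\text{a.s.}$$

For a block kernel, $\mathcal P$ is given by (1.5). In general $\mathcal P(w,h)=\lim_K\mathcal P(w^K,h)$, where $w^K$ is the average of $w$ on the $K\times K$ grid, and $|\mathcal P(w,h)-\mathcal P(w^K,h)|\le C(\alpha,\beta)\|w-w^K\|_2$.

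**Corollary 1.1.** Let $h=0$.

(i) If $w\equiv1$ and $Np\to\infty$, then $f_N\to f_{\rm CW}(\beta)$ in probability if and only if $m/Np\to0$.

(ii) If $w$ is a block kernel and $\|B\|<1$, then $\mathcal P\le G(\mathbf 1)/2$, with equality if and only if $K\|\nabla^2G(\mathbf 1)\|\le1$. For $w\equiv1$ this paramagnetic region is $\alpha\beta^2[1-\bar p+\bar p(1-\beta)^{-2}]\le1$.

Let $\mathscr G_{N,h}$ be the Gibbs measure of (1.1), and let $m_N^\mu=N^{-1}\sum_i\xi_i^\mu\sigma_i$. The function $\mathcal P(w,\cdot)$ is convex; denote its right derivative at zero by $\beta a_+$.

**Theorem 2.** Assume (1.2). For each $\delta>0$ there is $h_0>0$ such that, for $0<h<h_0$,

$$\limsup_N\frac1N\ln\mathscr G_{N,h}\Big(|m_N^1-a_+|\ge\delta\ \text{ or }\ \max_{\mu\ge2}|m_N^\mu|\ge\delta\Big)<0\qquad\text{a.s.}$$

**Remark.** We count each pair once in (1.1), which is the normalization that matches $f_{\rm CW}$. In [5], $\varepsilon_{ij}$ and $\varepsilon_{ji}$ are independent. Using their average in (1.1) only halves $b$, and the proofs are unchanged. Graphs with bounded $Np$ are not treated here.

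Both theorems are deduced from a result on bounded potentials. Let $N=Kn$, and split the sites into consecutive blocks $\Lambda_s$ of size $n$. Put

$$R_s(\sigma,\sigma')=\frac1n\sum_{i\in\Lambda_s}\sigma_i\sigma_i',\qquad X_s^\mu(\sigma)=\frac1{\sqrt n}\sum_{i\in\Lambda_s}\xi_i^\mu\sigma_i$$

Let $W$ be an independent centered Gaussian field with covariance $N\Theta(R)$. Let $U:\mathbb R^K\to\mathbb R$ be smooth and constant outside a compact set. For nonempty $\Sigma\subset\{\pm1\}^N$ define

$$A_N(U,\Sigma)=\frac1N\mathbb E\ln2^{-N}\sum_{\sigma\in\Sigma}\exp\Big(\sum_{\mu\le m'}U(X^\mu(\sigma))+W(\sigma)\Big)\tag{1.6}$$

In this definition the patterns are standard Gaussian, and $m'$ is Poisson with mean $\gamma N$.

Let $V_U(r)$ be the value $F_{-1}(0)$ of (1.3) along $r$, started one level higher with $F_{k+1}=U$. Put

$$E_U(r)=\gamma V_U(r)+\frac12\Big(\Theta(\mathbf 1)-\int_0^1\Theta(r)\Big),\qquad\Gamma_U(a)=\inf_{r\in\mathcal R}\{E_U(r)+S(a,r)\}$$

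Let $N\Phi_\Sigma(q)$ be the value $F_{-1}(0)$ of (1.3) in $\mathbb R^N$, with path $q^s$ on $\Lambda_s$ and $F_k(x)=\ln(2^{-N}\sum_{\sigma\in\Sigma}e^{x\cdot\sigma})-\frac n2\sum_sq_k^s$.

**Theorem 3.** Let $a\in[0,1)^K$.

(i) If $\Phi_{\Sigma(N)}(q)\le\phi(a,q)$ for all $q\in\mathcal Q$, then $\limsup_NA_N(U,\Sigma(N))\le\Gamma_U(a)$.

(ii) Let $a$ be rational, and let $\Sigma_M=\{\omega\in\{\pm1\}^{K\times M}:\sum_i\omega_{si}=Ma_s\text{ for all }s\}$. Then, along $M$ with $\Sigma_M\neq\emptyset$ and $n\in M\mathbb N$,

$$\liminf_M\liminf_nA_N\big(U,(\Sigma_M)^{n/M}\big)\ge\Gamma_U(a)$$

**Remark.** The proof of Theorem 3 follows the scheme of [11], which treats one block without constraints. That scheme combines Mourrat's contact-point argument [10] with a cavity computation [1, 9], in which two added patterns identify the cavity field. The idea of fixing the magnetization, and the concavity that results, are from [4]. Retaining a few binary patterns is an idea of [2, 3], and the reduction to one pattern by concavity in the squared field is from [2]. We add the extension to several constrained blocks, and the passage to indefinite quadratic potentials through a truncation scale that depends on the configuration.

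Section 2 proves Theorem 3. Theorems 1 and 2 follow in Sections 3 and 4, and two lemmas on (1.3) are proved in the Appendix.

## 2. BOUNDS FOR BOUNDED POTENTIALS

We use three standard facts.

**(C1) Cascades** ([13, Chap. 2] and [15]). Attach to (1.3) the Markov chain $Y$ whose $l$th step has density $\exp\zeta_l(F_l(Y_l)-F_{l-1}(Y_{l-1}))$ with respect to the Gaussian step. Then $\nabla F_l(Y_l)$ is a martingale.

Let $(v_\tau)_{\tau\in\mathbb N^k}$ be the Ruelle cascade with parameters $\zeta_1,\dots,\zeta_k$. Let $g(\tau)$ be the Gaussian field on the tree whose coordinates are independent, with covariances $q_{\tau\wedge\tau'}$. For Lipschitz $F_k$, the difference between $\ln\sum_\tau v_\tau e^{F_k(g(\tau))}$ and the value of $F_0$ at the root field has mean zero, and its variance is bounded in terms of $\zeta$ alone.

If $\tau,\tau'$ are sampled from the tilted weights, then after averaging $\tau\wedge\tau'=l$ has probability $\zeta_{l+1}-\zeta_l$. Given this event, the fields along the two branches are copies of $Y$ that agree up to level $l$ and then continue independently.

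**(C2) Synchronization** ([14] and [13, Chap. 2]). Enumerate the functions $(c\cdot R/K)^d$, with $c\in(\mathbb Q\cap[0,1])^K$ and $d\ge1$, as $C_1,C_2,\dots$, so that $\deg C_j\le j$. Suppose that a limit in law $(R_{\ell\ell'})$ of overlap arrays satisfies

$$\nu\,\mathbb EfC_j(R_{1,\nu+1})=\mathbb Ef\,\mathbb EC_j(R_{12})+\sum_{\ell=2}^\nu\mathbb EfC_j(R_{1\ell})\tag{2.1}$$

for all $j,\nu$ and all continuous functions $f$ of the overlaps of $\nu$ replicas. Then its off-diagonal part has the law of $(\rho(\mathsf T_{\ell\ell'}))$, for a $K$-tuple $\rho$ of paths with values in $[0,1]$. Here $\mathsf T$ is the cascade array with uniform entries: for any partition, the indices of the intervals containing the $\mathsf T_{\ell\ell'}$ have the law of $(\tau^\ell\wedge\tau^{\ell'})$.

**(C3) Continuity** (see [13, Theorem 1.3]). Tilt a random Gibbs measure by $e^{F(g(\sigma))}$, where $F$ is Lipschitz and $g$ is, conditionally, a Gaussian field of fixed dimension with bounded mean and covariance. Consider the expected logarithm of the normalization, and the tilted averages of bounded continuous functions of overlaps and fields. These depend continuously on the joint law of the array of overlaps, means and covariances. This follows by truncating $F$ and approximating $\ln x$ and $1/x$ by polynomials.

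For an array $q(\mathsf T)$ with step $q$ and constant diagonal, these quantities are given by (C1). The excess of the diagonal over $q_k$ is then the variance of a last step with $\zeta_{k+1}=1$, taken independently for each replica.

Gaussian integration by parts and (C1) give

$$\frac{\partial V_U}{\partial r_l^s}=-\frac12(\zeta_{l+1}-\zeta_l)\,\mathbb E\big(\partial_sF_l(Y_l)\big)^2\tag{2.2}$$

The same formula holds for $\partial\Phi(q,x)/\partial q_l$, with the chain started at $x$. The expectation in (2.2) is bounded, nonnegative and nondecreasing in $l$, and so is $\partial_s\Theta(r_l)$. Hence $E_U$ is Lipschitz in $L^1$ and extends to general paths. Integrating along the segment from $r$ to $\rho$ also shows that

$$\int_u^1\rho^s\ge\int_u^1(r^s-\eta)\ \text{ for all }u,s\quad\Longrightarrow\quad E_U(\rho)\le E_U(r)+C_0\eta\tag{2.3}$$

To enforce (2.1), add to the exponent the perturbation $N^{3/8}\sum_j2^{-j}y_jP_j(\sigma)$. Here $y\in[0,3]^{\mathbb N}$, and the $P_j$ are independent centered Gaussian fields with covariances $C_j(R)$. Let $F(y)$ be the logarithm of the resulting partition function.

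The function $\mathbb EF$ is convex. Its partial derivatives, and its distance from the unperturbed value, are $O(N^{3/4})$. In both applications below, $\mathbb E|F-\mathbb EF|\le C\sqrt N$ uniformly in $y$. This follows from Gaussian concentration, the variance bound in (C1), and the fact that adding or changing one pattern changes $F$ by at most $2\|U\|_\infty$.

With $\kappa=N^{-1/8}$ and coordinate vectors $e_j$, set

$$\mathcal Df(y)=N^{-5/8}\sum_j2^{-j}\big[f(y+\kappa e_j)+f(y-\kappa e_j)-2f(y)\big]$$

**Lemma 2.1.** (a) If $f$ is convex and $CN^{3/4}$-Lipschitz in each variable, then $\mathcal Df\ge0$ and $\int_{[1,2]^{\mathbb N}}\mathcal Df\,dy=O(N^{-1/8})$.

(b) If $y_N\in[1,2]^{\mathbb N}$ and $\mathcal D\,\mathbb EF(y_N)\to0$, then every limit of the overlap array satisfies (2.1).

*Proof.* The integral of the $j$th second difference over $y_j\in[1,2]$ is $O(\kappa^2N^{3/4})$. This proves (a).

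For (b), put $P=N^{3/8}2^{-j}P_j$, $c=\mathbb E\langle P\rangle$ and $F_\pm=F(y\pm\kappa e_j)-F(y)\mp\kappa c$. Jensen's inequality gives
$$\kappa\langle|P-c|\rangle\le\ln2+|F_+|+|F_-|$$
The means of $F_\pm$ are nonnegative, and their sum is $o(N^{5/8})$. Their fluctuations are $O(\sqrt N)$. Thus $\mathbb E\langle|P-c|\rangle=o(N^{3/4})$. Integration by parts in $\mathbb E\langle f\,(P(\sigma^1)-c)\rangle$ now gives (2.1). ∎

*Proof of Theorem 3(i).* Fix $\eta>0$ and $r\in\mathcal R$ with $S(a,r)<\infty$. Let $q\in\mathcal Q$ range over the paths on the partition of $r$, and let $t\in[0,1]$. Define $A(t,q,y)$ by modifying (1.6) as follows. Use a Poisson number of patterns with mean $t\gamma N$, replace $W$ by $\sqrt tW$, and add the perturbation. Then add $\sum_s\sum_{i\in\Lambda_s}(\sigma_ig_i(\tau)-q_k^s/2)$ to the exponent and sum over $\tau$ with weights $v_\tau$. Put

$$J(t,q,y)=A(t,q,y)+\frac12[q,r-\eta\mathbf 1]-t\big(E_U(r)+(C_0+1)\eta\big)$$

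Since $|A(t,q,y)-\Phi_\Sigma(q)|\le C$, the hypothesis gives $J\le C-\frac\eta2[q,\mathbf 1]$. Also $J(0,0,y)\ge-\ln2$. So the maximum over $(t,q)$ is attained, at a $q$ that is bounded uniformly in $N$ and $y$.

Apply Lemma 2.1(a) to $f=N\max_{t,q}J$, and choose $y_N$ with $\mathcal Df(y_N)\to0$. Let $(t_N,q_N)$ be a maximizer at $y_N$. The function $NJ(t_N,q_N,\cdot)$ touches $f$ from below at $y_N$, so its second differences there are at most those of $f$. Lemma 2.1(b) therefore applies at $(t_N,q_N,y_N)$.

Suppose that $t_N>0$ along a subsequence. Pass to a further subsequence along which the overlap array converges, and let $\rho$ be given by (C2). Increasing $q^s$ by a constant on $[\zeta_l,1)$ cannot increase $J$. By integration by parts, this means that

$$\mathbb E\big\langle R_s(\sigma,\sigma')1_{\{\tau\wedge\tau'\ge l\}}\big\rangle\ge\int_{\zeta_l}^1(r^s-\eta)$$

The event has probability $1-\zeta_l$, and $\rho^s$ is the limiting quantile function of $R_s$. So the left side is at most $\int_{\zeta_l}^1\rho^s+o(1)$.

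Thus the hypothesis of (2.3) holds at the points $\zeta_l$. Between these points its left side is concave and its right side is affine, so it holds everywhere. With $X$ denoting a new pattern, (C3) and (2.3) give

$$\partial_tA=\gamma\,\mathbb E\ln\langle e^{U(X)}\rangle+\frac12\mathbb E\langle\Theta(\mathbf 1)-\Theta(R)\rangle\longrightarrow E_U(\rho)\le E_U(r)+C_0\eta$$

Hence $\partial_tJ<0$ for large $N$. This is impossible at a maximum with $t_N>0$.

It follows that eventually $t_N=0$, and so $J(1,0,y_N)\le J(0,q_N,y_N)\le S(a,r)+o(1)$. Let $\eta\downarrow0$ and minimize over $r$. ∎

For the lower bound we need the following lemma. Given $q\in\mathcal Q$, let $x_s$ minimize $\Phi(q^s,x)-a_sx$. Define $r(q)\in\mathcal R$ by $r_l^s(q)=\mathbb EF_l'(Y_l)^2$, using the one-spin chain started at $x_s$. Let $\hat r_l^s(q)$ be the mean of $M^{-1}\sum_i\omega_{si}\omega'_{si}$ given $\tau\wedge\tau'=l$, in the cascade that represents $\Phi_{\Sigma_M}(q)$. By (C1), $\hat r^s(q)$ is a path, and it is constant on the level sets of $q^s$.

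**Lemma 2.2.** We have $S(a,r(q))=\phi(a,q)+\frac12[q,r(q)]$. Moreover, as $M\to\infty$,
$$\Phi_{\Sigma_M}(q)\to\phi(a,q),\qquad\|\hat r(q)-r(q)\|_\infty\to0$$
uniformly over all $q\in\mathcal Q$ bounded by a given constant.

*Proof of Theorem 3(ii).* Fix $M$. Let $\Delta_n(y)$ be the increment of the expected logarithm of the perturbed partition function when $n$ increases to $n+M$. Put $\theta=(n/(n+M))^{1/2}$. The *base system* is the perturbed system of size $n$ with $W$ replaced by $\theta W$.

*Step 1: the cavity expansion.* Define

$$Q_s(\sigma,\sigma')=\frac1n\sum_{\mu\le m'}\partial_sU(X^\mu(\sigma))\,\partial_sU(X^\mu(\sigma')),\qquad D(\sigma)=\frac1n\sum_{\mu\le m'}(\Delta U-x\cdot\nabla U)(X^\mu(\sigma))$$

We claim that the system of size $n+M$ may be replaced by the base system, extended by $\omega\in\Sigma_M$ with weight $2^{-KM}$, with the additional exponent

$$\sum_{s,i}\omega_{si}g_{si}(\sigma)+\frac M2D(\sigma)+\sum_{\nu\le m''}U(\tilde X^\nu(\sigma))\tag{2.4}$$

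Here $m''$ is Poisson with mean $\gamma KM$, and the $\tilde X^\nu$ are new patterns. Given the base system, the $g_{si}$ are independent centered Gaussian fields with covariance $Q_s+K\partial_s\Theta(R)$. The errors in the expected logarithm, and in averages of bounded functions of two replicas, are $o(1)$ uniformly in $y$.

Let $R^c$ be the block overlaps of $\omega,\omega'$. The field $W$ of the larger system has covariance
$$\theta^2N\Theta(R)+KM\nabla\Theta(R)\cdot R^c+O(1/n)$$
The covariances of the two perturbations differ by $O(N^{-1/4})$. Gaussian interpolation justifies the replacement of these two fields.

For the old patterns, write
$$X_s^\mu(\sigma,\omega)=\theta X_s^\mu(\sigma)+(n+M)^{-1/2}\sum_i\xi_{si}^\mu\omega_{si}$$
Condition on the base system, and discard the exponentially unlikely event $m'>(\gamma+1)N$. Expand $U$ to second order, recalling that $\nabla U$ has compact support. The linear terms give the fields with covariance $Q_s$. The dilation by $\theta$ and the mean of the quadratic terms give $MD/2$. For each $(\sigma,\omega)$, the centered quadratic terms and the remainders are $O(n^{-1/2})$ in $L^2$. So is the error made by dropping $\omega$ from the new patterns.

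The exact additional exponent and (2.4) both have bounded conditional exponential moments of every fixed order. Indeed, the contribution of the old patterns has bounded mean and bounded Lipschitz constant in the $\xi_{si}^\mu$. Hölder's inequality and the bound $1/\langle e^F\rangle\le\langle e^{-F}\rangle$ now prove the claim.

Likewise, the system of size $n$ is the base system tilted by an independent field with covariance $KM\Theta(R)+O(1/n)$. In particular, $\Delta_n(y)$ is uniformly bounded.

By telescoping, $\liminf A_N\ge\liminf(KM)^{-1}\int\Delta_n\,dy$. By Lemma 2.1(a) and Markov's inequality, we can choose $y_n$ so that $\Delta_n(y_n)\le\int\Delta_n\,dy+o(1)$ and Lemma 2.1(b) applies to the base system. Take a subsequence that realizes $\liminf\Delta_n(y_n)$ and along which the array $(R,Q,D)$ converges. Let $\rho$ be given by (C2).

*Step 2: identification of $Q$ and $D$.* Let $\Psi=n^{-1}\sum_\mu\psi(X^\mu(\sigma^1),X^\mu(\sigma^2))$, with $\psi$ bounded and continuous. By the Mecke formula for Poisson processes, $\mathbb E\langle f(R_{12})\Psi\rangle$ equals $\gamma K$ times the average of $f\psi$ in the base system tilted by one new pattern. Similarly, up to $O(1/n)$, $\mathbb E\langle\Psi^2\rangle$ equals $(\gamma K)^2$ times the average of a product of two factors $\psi$, after tilting by two new patterns.

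By (C3), the limits may be computed with $\rho^{(j)}=\lfloor j\rho\rfloor/j$, letting $j\to\infty$ afterwards. For $\rho^{(j)}$, the chains of the two patterns in (C1) are independent. So the two quantities equal
$$\int f(\rho^{(j)})\psi^{(j)}\qquad\text{and}\qquad\int(\psi^{(j)})^2$$
where $\psi^{(j)}_l$ is $\gamma K$ times the mean of $\psi$ at the endpoints of two chains that branch at level $l$. The function $\psi^{(j)}$ is measurable with respect to $\rho$.

For $\psi=\partial_sU\otimes\partial_sU$ we have $\psi_l^{(j)}=\gamma K\,\mathbb E(\partial_sF_l(Y_l))^2$, which is a path bounded by $\gamma K\|\nabla U\|_\infty^2$. By Helly's theorem, a subsequence converges to a $\rho$-measurable path $\bar q^s$. The first identity identifies $\bar q^s$ with the conditional mean of $Q_s$ given $R_{12}$. The second says that the conditional variance is zero. Thus the limiting off-diagonal array $(R,Q)$ has the law of $(\rho,\bar q)(\mathsf T)$.

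If $\psi$ depends on its first argument only, then $\psi^{(j)}$ is constant. Hence $Q_s(\sigma,\sigma)$ and $D(\sigma)$ converge to constants $d_s$ and $d$. Integration by parts in the patterns gives
$$\mathbb E\langle D\rangle=-\sum_s\mathbb E\langle Q_s(\sigma,\sigma)-R_s(\sigma,\sigma')Q_s(\sigma,\sigma')\rangle$$
Therefore $d+\sum_sd_s=K[\bar q,\rho]$.

Put $q=\bar q+K\nabla\Theta(\rho)$, which is bounded independently of $M$, and let $q^{(j)}=\lfloor jq\rfloor/j$. The recursion (1.3) is additive over independent fields. So (2.4), (C1) and (C3) yield

$$\begin{aligned}\lim\frac{\Delta_n(y_n)}{KM}&=\lim_j\Phi_{\Sigma_M}(q^{(j)})+\frac{d+\sum_sd_s}{2K}+\Theta(\mathbf 1)+\gamma V_U(\rho)-\frac12\Big(\Theta(\mathbf 1)-\int\Theta(\rho)\Big)\\&=\lim_j\Phi_{\Sigma_M}(q^{(j)})+\frac12[q,\rho]+E_U(\rho)\end{aligned}\tag{2.5}$$

Both lines use $x\cdot\nabla\Theta(x)=2\Theta(x)$.

*Step 3: self-consistency.* In the larger system, the $n/M+1$ factors $\Sigma_M$ are exchangeable. Hence $\mathbb E\langle f(R)(R_s^c-R_s)\rangle\to0$ for continuous $f$. By Step 1, (C1) and (C3), this becomes

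$$\lim_j\int f(\rho)\big(\hat r^s(q^{(j)})-\rho^s\big)=0$$

The paths $\hat r^s(q^{(j)})$ are $\rho$-measurable. Every Helly limit of them therefore equals $\rho^s$ almost everywhere, so $\hat r(q^{(j)})\to\rho$ in $L^1$.

By Lemma 2.2 and the Lipschitz property of $E_U$, for large $j$ the value (2.5) is within $o_M(1)$ of $S(a,r(q^{(j)}))+E_U(r(q^{(j)}))$. This is at least $\Gamma_U(a)$. ∎

## 3. THE LIMIT OF THE FREE ENERGY

The patterns are again binary. Given a block kernel $\bar w$, define $B$, $b$ and $W$ from it. From now on $U(x)=\frac12(x\cdot Bx-\operatorname{tr}B)$. Set

$$\tilde Z_N(\Omega)=2^{-N}\sum_{\sigma\in\Omega}\exp\Big(\sum_{\mu\le m}U(X^\mu(\sigma))+W(\sigma)+\beta hNm_N^1(\sigma)\Big)$$

We write the proofs for $N$ divisible by a fixed integer, $K$ or $KM$. For other $N$, leave the boundedly many extra sites uncoupled in $\tilde Z_N$. This alters $O(N)$ of the coefficients $\bar w_{ij},b_{ij}$ and multiplies the others by $1+O(1/N)$. It changes each $m_N^\mu$ by $O(1/N)$. None of this affects the estimates.

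**Proposition 3.1.** Let $\Omega_N$ be nonempty sets that depend only on $\xi$. Almost surely,

$$\limsup_NN^{-1}|\ln Z_N(\Omega_N)-\ln\tilde Z_N(\Omega_N)|\le C(\alpha,\beta)\|w-\bar w\|_2$$

*Proof.* For $i\ne j$ let $k_{ij}=m^{-1/2}\sum_\mu\xi_i^\mu\xi_j^\mu$. Each moment of $k_{ij}$ is bounded uniformly in $m$. Let $\mathsf E$ have zero diagonal and entries
$$k_{ij}^2-1=\frac2m\sum_{\mu<\nu}\xi_i^\mu\xi_i^\nu\xi_j^\mu\xi_j^\nu$$
A cycle through four distinct sites contributes at most $8/m^2$ to $\mathbb E\operatorname{tr}\mathsf E^4$. Apply Burkholder's inequality, revealing the sites one by one. It shows that $N^{-2}\sum k_{ij}^4$ and $N^{-4}\operatorname{tr}\mathsf E^4$ have fourth central moments $O(N^{-2})$. Hence, almost surely for large $N$,

$$\sum_{i<j}k_{ij}^4\le CN^2,\qquad\|\mathsf E\|\le N(2m^{-1/2}+o(1))\tag{3.1}$$

Fix such a $\xi$. The centered couplings $J_{ij}=\beta\sqrt m(Np)^{-1}(\varepsilon_{ij}-pw_{ij})k_{ij}$ are independent, and
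$$\sum_{i<j}\mathbb E|J_{ij}|^d\le CN(Np)^{1-d/2},\qquad d=2,3,4$$
The first three derivatives of $\ln Z_N(\Omega_N)$ in each $J_{ij}$ are bounded. By Burkholder's inequality, its fourth central moment is $O(N^2)$. By Lindeberg's replacement [8], its mean changes by $O(N/\sqrt{Np})$ if the $J_{ij}$ are replaced by Gaussians with the same variances.

By Gaussian interpolation, changing these variances by $d_{ij}$ changes the mean by at most $\max_\sigma|\sum_{i<j}d_{ij}\sigma_i\sigma_j|$. First change them to $b_{ij}k_{ij}^2/N$. By (3.1) and Cauchy–Schwarz, this costs $CN(\|w-\bar w\|_2+o(1))$. Then change them to $b_{ij}/N$. This costs at most $C_K\alpha\|\mathsf E\|=o(N)$, since $m\to\infty$ when $\alpha>0$. The resulting field has the law of $W$, up to a Gaussian term of bounded variance that does not depend on $\sigma$. Gaussian concentration removes the expectation over $W$.

It remains to replace $w$ by $\bar w$ in the mean couplings. For fixed $\sigma$, the difference is a centered quadratic form in the $mN$ pattern signs. Its matrix has operator norm at most $\beta d_N$ and Hilbert–Schmidt norm at most $\beta d_N\sqrt m$, where
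$$d_N^2=N^{-2}\sum_{i\ne j}(w_{ij}-\bar w_{ij})^2\to\|w-\bar w\|_2^2$$
By the Hanson–Wright inequality [17], its modulus exceeds $Cd_NN$ with probability at most $4^{-N}$. A union bound over $\sigma$ and the Borel–Cantelli lemma finish the proof. ∎

We next truncate $U$. For $L\ge1$, let $\vartheta_L$ be smooth with values in $[0,1]$, equal to one for $|x|\le L$ and to zero for $|x|\ge L+1$. Put
$$c_L=\max_{|x|\le L+1}|U|,\qquad U_L=\vartheta_LU-(1-\vartheta_L)c_L$$
Then

$$|U_L|\le c_L,\qquad|U_L-U|\le C|x|^21_{\{|x|>L\}},\qquad U_L=-c_L\ \text{ wherever }U_L>U\tag{3.2}$$

The last property controls the directions in which $B$ is negative.

**Lemma 3.2.** We have $\Gamma_{U_L}(a)\le\Gamma(a)+CL^{-2}$ and $\liminf_L\Gamma_{U_L}(a)\ge\Gamma(a)$.

*Proof.* Differentiating (1.4) gives

$$\nabla_{r_j}\mathcal E_G=-\frac{\zeta_{j+1}-\zeta_j}2\Big[\nabla^2G(\chi_0)r_0+\sum_{l=1}^j\frac{\nabla G(\chi_{l-1})-\nabla G(\chi_l)}{\zeta_l}\Big]\tag{3.3}$$

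For $G=\Theta$ the bracket equals $\nabla\Theta(r_j)$. Hence $\mathcal E_\Theta(r)=\frac12(\Theta(\mathbf 1)-\int\Theta(r))\ge0$. This settles the case $\gamma=0$, so assume $\gamma>0$.

Suppose $\lambda=\lambda(r)<1$. By induction, the Gaussian integrals that define $V_U(r)$ converge, and $F_l$ is quadratic with Hessian $(1-B\chi_l)^{-1}B$. For $l\ge1$, step $l$ adds the constant
$$\frac1{2\zeta_l}\ln\frac{\det(1-B\chi_l)}{\det(1-B\chi_{l-1})}$$
Summing these terms and taking the last expectation gives $V_U(r)=\mathcal E_{G_0}(r)$. The Taylor coefficients of $G_0$ are nonnegative, so

$$0\le-\ln(1-\lambda)-\lambda\le G_0(\chi_0)\le2V_U(r)\le\sum_s\partial_sG_0(\chi_0)\le\frac{K\|B\|^2}{1-\lambda}\tag{3.4}$$

For two potentials $F$ and $F'$, Jensen's inequality at each step of (1.3) gives

$$V_{F'}(r)\ge V_F(r)+\mathbb E(F'-F)(Y_{k+1})\tag{3.5}$$

where $Y$ is the chain of $F$. In particular, $V_F$ is convex in $F$.

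Take $F=U_L$ and $F'=U$. The density of the chain with respect to the Gaussian walk is
$$\exp\Big(U_L(Y_{k+1})-\sum_{l\le k}(\zeta_{l+1}-\zeta_l)F_l(Y_l)\Big)$$
By (3.2), it is at most one when $U_L(Y_{k+1})>U(Y_{k+1})$. Hence $V_{U_L}\le V_U+CL^{-2}$, which proves the first claim.

For the second claim, fix a small $\eta>0$ and any $r\in\mathcal R$. Let $\theta\le1$ be maximal with $\theta\lambda(r)\le1-\eta$. The chain of $\theta U$ is centered Gaussian. Apply (3.5) with $F=\theta U$ and with $F'$ the potential of the matrix $\theta B+\frac\eta2\mathrm{Id}$. Together with (3.4), this gives $\mathbb E|Y_{k+1}|^2\le C_\eta$, and therefore $\mathbb E|Y_{k+1}|^4\le C_\eta$. Another use of (3.5) gives
$$V_{\theta U_L}(r)\ge V_{\theta U}(r)-C_\eta L^{-2}$$

If $\theta<1$, then $V_{\theta U}(r)\ge\frac12(\ln\eta^{-1}-1)$ by (3.4). Also $V_{\theta U_L}\le\theta V_{U_L}$ by convexity. Combining the cases $\theta=1$ and $\theta<1$, we obtain for large $L$

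$$\Gamma_{U_L}(a)\ge\min\Big\{\Gamma(a),\ \frac\gamma2(\ln\eta^{-1}-1)-\ln2\Big\}-C_\eta L^{-2}$$

Let $L\to\infty$ and then $\eta\downarrow0$. ∎

For the potential $U_L$, binary and Gaussian patterns are interchangeable. Third derivatives of the logarithm of the partition function in one pattern entry are $O(N^{-3/2})$. So Lindeberg's replacement changes its mean by $O(\sqrt N)$, uniformly in the configuration set. Adding or removing one pattern changes it by at most $c_L$.

**Proposition 3.3.** Almost surely, $\liminf_NN^{-1}\ln\tilde Z_N\ge\mathcal P(\bar w,h)$.

*Proof.* Since $\Gamma$ is nonincreasing, the supremum in (1.5) may be restricted to rational $a$. Keep only those $\sigma$ for which $(\xi_i^1\sigma_i)_i\in(\Sigma_M)^{n/M}$. On this set, the first pattern and the field contribute $N$ times the first two terms in (1.5), up to $O(1)$. The change of variables $\sigma_i\mapsto\xi_i^1\sigma_i$ preserves the law of the remaining disorder.

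For $\mu\ge2$, decrease $U$ to $U_L^-=\min(U,U_L)$. Let $\langle\cdot\rangle$ be any Gibbs measure independent of $\xi^\mu$. Jensen's inequality and (3.2) give

$$\mathbb E\ln\frac{\langle e^{U_L(X^\mu)}\rangle}{\langle e^{U_L^-(X^\mu)}\rangle}\le\mathbb E\frac{\langle(U_L-U)_+e^{U_L}\rangle}{\langle e^{U_L}\rangle}\le\mathbb E\langle(U_L-U)_+\rangle\le CL^{-2}$$

Apply this to the patterns one at a time. The logarithm of the partition function with potential $U_L^-$ then has mean at least
$$NA_N(U_L,(\Sigma_M)^{n/M})-CmL^{-2}-o(N)$$

The contribution $\ln\langle e^{U_L^-}\rangle$ of one pattern lies between $\langle U_L^-\rangle$ and $c_L$, so it is bounded in $L^4$. Burkholder's inequality and Gaussian concentration give a fourth central moment $O(N^2)$. Thus the lower bound also holds almost surely. Apply Theorem 3(ii) and then Lemma 3.2. ∎

The upper bound uses one more property of $\Phi$.

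**Lemma 3.4** (see [2]). The function $y\mapsto\Phi(q,\sqrt y)$ is concave and nondecreasing.

Let $\Omega^\delta=\{\max_{\mu\ge2}|m_N^\mu|\ge\delta\}$ for $0<\delta\le1$, and let $\Omega^0=\{\pm1\}^N$.

**Proposition 3.5.** Almost surely, $\limsup_NN^{-1}\ln\tilde Z_N(\Omega^\delta)\le\mathcal P(\bar w,h)-\beta h\delta^2/3$.

*Proof.* The pattern matrix has norm $O(\sqrt N)$, except with exponentially small probability [17]. We may therefore assume that

$$\sum_\mu|X^\mu(\sigma)|^2\le C_1N\quad\text{for all }\sigma\tag{3.6}$$

Fix a small $\eta>0$ and scales $1/\eta=L_1<L_2<\cdots$, to be chosen below. For each $\sigma$, (3.6) gives an index $j\le\lceil1/\eta\rceil$ such that the patterns with $L_j<|X^\mu|\le L_{j+1}$ contribute at most $C_1\eta N$ to the sum. Put $I=\{1\}\cup\{\mu:|X^\mu|>L_{j+1}\}$. By (3.2),

$$|I|\le1+C_1NL_{j+1}^{-2},\qquad\sum_{\mu\notin I}U(X^\mu)\le\sum_{\mu\notin I}U_{L_j}(X^\mu)+C\eta N\tag{3.7}$$

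A *label* $(j,I,e,a)$ consists of such an index $j$, a set $I\ni1$ obeying this size bound, vectors $e_1,\dots,e_K$ in a fixed $\eta$-net of the unit sphere of $\mathbb R^I$, and a point $a\in(\eta\mathbb Z\cap[0,1))^K$. The net can be chosen with at most $(3/\eta)^{|I|}$ points. For given $j$ there are at most $e^{N\varpi(L_{j+1})+o(N)}$ labels, where $\varpi(L)\to0$ as $L\to\infty$.

For a label, put $u_i=\sum_{\mu\in I}e_s^\mu\xi_i^\mu$ for $i\in\Lambda_s$, and

$$\Sigma=\Big\{\sigma:\sum_{i\in\Lambda_s}u_i\sigma_i\ge(1+\eta)a_sn\ \text{ for all }s\Big\}$$

Let $\hat Z$ be the partition function on $\Sigma$ with exponent $\sum_{\mu\notin I}U_{L_j}(X^\mu)+W$. Except with probability $Ce^{-cN}$, where $c>0$ depends on $\eta$ and $L_j$ but not on $L_{j+1}$, both of the following hold:

(a) $n^{-1}\sum_{i\in\Lambda_s}u_i^2\le(1+\eta)^2$ for all $s$.

(b) If $\Sigma\neq\emptyset$, then $\ln\hat Z\le\mathbb E(\ln\hat Z\mid\xi^\mu,\ \mu\in I)+\eta N$.

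Statement (a) is Bernstein's inequality, since the $u_i$ are independent and uniformly sub-Gaussian with variance one. Statement (b) follows from bounded differences and Gaussian concentration.

Choose $L_{j+1}$ so large that $\varpi(L_{j+1})<\min(c/2,\eta)$ and $C_1c_{L_j}L_{j+1}^{-2}\le\eta$. Then, almost surely for large $N$, (a) and (b) hold for all labels.

We now bound $\hat Z$. For $x_s\ge0$, the indicator of $\Sigma$ is at most $\exp\sum_sx_s\big(\sum_{i\in\Lambda_s}u_i\sigma_i/(1+\eta)-a_sn\big)$. By (a) and Lemma 3.4,

$$\Phi_\Sigma(q)\le\frac1K\sum_s\Big[\frac1n\sum_{i\in\Lambda_s}\Phi\Big(q^s,\frac{x_su_i}{1+\eta}\Big)-a_sx_s\Big]\le\frac1K\sum_s\big[\Phi(q^s,x_s)-a_sx_s\big]$$

So $\Phi_\Sigma\le\phi(a,\cdot)$. Theorem 3(i) holds for every sequence of such sets, and hence uniformly over them. Since $(j,a)$ takes finitely many values, (b) and Lemma 3.2 give, uniformly over the labels,

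$$N^{-1}\ln\hat Z\le\Gamma(a)+C\eta+o(1)\tag{3.8}$$

It remains to assign a label to each $\sigma\in\Omega^\delta$. Take $j$ and $I$ as in (3.7), and put $z_s=n^{-1/2}(X_s^\mu)_{\mu\in I}$. Choose $e_s$ with $e_s\cdot z_s\ge(1-\eta)|z_s|$. By (a),
$$e_s\cdot z_s=n^{-1}\sum_{i\in\Lambda_s}u_i\sigma_i\le1+\eta$$
Let $a_s$ be the largest grid point with $(1+\eta)a_s\le e_s\cdot z_s$. Then $\sigma\in\Sigma$ and $|z_s|\le a_s+C\eta$. Since the entries of $B$ are nonnegative,

$$\sum_{\mu\in I}U(X^\mu)\le\frac n2\sum_{s,s'}B_{ss'}|z_s||z_{s'}|\le N\Big(\frac{a\cdot Ba}{2K}+C\eta\Big)$$

If $\delta>0$ and $N$ is large, every $\mu$ with $|m_N^\mu|\ge\delta$ lies in $I$. Hence, for all $\delta\in[0,1]$,

$$m_N^1+\frac{\delta^2}3\le\sqrt{(m_N^1)^2+\delta^2}\le\Big|\frac1K\sum_sz_s\Big|\le\frac1K\sum_sa_s+C\eta$$

Combine these two bounds with (3.7) and (3.8), sum over the labels, and let $\eta\downarrow0$. ∎

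*Proof of Theorem 1.* Propositions 3.3 and 3.5 give $N^{-1}\ln\tilde Z_N\to\mathcal P(\bar w,h)$ almost surely. This limit is finite by (3.6). By Proposition 3.1, all limit points of $-\beta f_N$ lie within $C\|w-\bar w\|_2$ of it. Take $\bar w=w$ if $w$ is a block kernel. Otherwise take $\bar w=w^K$ and let $K\to\infty$. ∎

*Proof of Corollary 1.1.* (i) By passing to subsequences, we may assume (1.2) with $\alpha\in[0,\infty]$. Recall that $-\beta f_{\rm CW}=\max_a\{\beta a^2/2+\phi(a,0)\}$, and that the maximum is attained at some $a\in[0,1)$. Also $S(a,r)\ge S(a,0)=\phi(a,0)$, by (2.2). This settles the case $\alpha=0$.

Let $0<\alpha<\infty$, and let $a$ be the maximizer. We have $\mathcal E_G(r)\ge G(\chi_0)/2\ge c\chi_0^2$ with $c>0$, where $\chi_0=1-\int r$. By strict convexity of $\ln\cosh$,
$$c'=\min_x\{\mathbb E\ln\cosh(x+z)-ax\}-\phi(a,0)>0$$
Testing $S$ with $q\equiv0$ and $q\equiv1$ gives $S(a,r)\ge\phi(a,0)+(c'-\chi_0/2)_+$. Hence $\Gamma(a)>\phi(a,0)$, and $\mathcal P>-\beta f_{\rm CW}$.

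If $\alpha=\infty$, compare with the model that keeps only the first $\lceil Np\rceil$ patterns. By Jensen's inequality, the other patterns increase $\ln Z_N$ by at least the Gibbs average of their terms. Conditionally, this average is a centered quadratic polynomial in independent signs. Its fourth moment is at most $81$ times its squared variance, so it is nonnegative with probability bounded below. The case $\alpha=1$ now excludes convergence to $f_{\rm CW}$.

(ii) Take $r=0$ and use $\phi(a,0)\le-|a|^2/2K$. This gives

$$\frac{a\cdot Ba}{2K}+\Gamma(a)\le\frac{G(\mathbf 1)}2-\frac{1-\|B\|}{2K}|a|^2\tag{3.9}$$

Since also $\Gamma(a)\le\Gamma(0)$, we have $\mathcal P=G(\mathbf 1)/2$ exactly when $\Gamma(0)=G(\mathbf 1)/2$.

Put $\mathsf H=K\nabla^2G(\mathbf 1)$. The bracket in (3.3) is componentwise at most $\nabla^2G(\mathbf 1)r_j$. Hence $\mathcal E_G(r)\ge G(\mathbf 1)/2-\frac14[r,\mathsf Hr]$. The one-spin chain started at zero satisfies $\mathbb EF_l'(Y_l)^2\le q_l$ (see the Appendix). So (2.2) gives
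$$S(0,r)\ge\phi(0,r)+\tfrac12[r,r]\ge\tfrac14[r,r]$$
This proves equality when $\|\mathsf H\|\le1$.

If $\|\mathsf H\|>1$, take the constant path $q=\eta v$, where $v\ge0$ is a Perron eigenvector of $\mathsf H$. Put $r=r(q)=q+O(\eta^2)$. Lemma 2.2 and Taylor expansion give
$$\mathcal E_G(r)+S(0,r)=\frac{G(\mathbf 1)}2-\frac{\|\mathsf H\|-1}4[q,q]+O(\eta^3)$$
For small $\eta$ this is less than $G(\mathbf 1)/2$. ∎

## 4. CONCENTRATION OF THE OVERLAP PARAMETERS

*Proof of Theorem 2.* We may assume $\delta\le1$. Apply Propositions 3.1 and 3.5 with $\bar w=w^K$, for those $N$ for which $\Omega^\delta$ is nonempty, and let $K\to\infty$. Together with Theorem 1, this gives
$$\limsup_NN^{-1}\ln\mathscr G_{N,h}(\Omega^\delta)\le-\beta h\delta^2/3$$

For the first pattern, write $Z_{N,h}$ to display the field. The exponential Markov inequality gives

$$\mathscr G_{N,h}(m_N^1\ge a_++\delta)\le e^{-\beta hN(a_++\delta)}\frac{Z_{N,2h}}{Z_{N,h}},\qquad\mathscr G_{N,h}(m_N^1\le a_+-\delta)\le e^{\beta hN(a_+-\delta)}\frac{Z_{N,0}}{Z_{N,h}}$$

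We have $\mathcal P(w,h)=\mathcal P(w,0)+\beta a_+h+o(h)$. By Theorem 1, both right sides have exponential rate $-\beta h\delta+o(h)$, which is negative for small $h$. ∎

**Remark.** For $w\equiv1$ and every $\bar p$, we have $a_+>0$ whenever $4\alpha+2\beta^{-1}\ln2<1/5$. To see this, take the constant path $r=1-\chi$ with $\chi=4/(5\beta)$. Then $\mathcal E_G(r)\le G'(\chi)/2\le2\alpha\beta$. Lemma 2.2, applied to the constant $q$ with $\mathbb E\tanh^2(\sqrt qz)=r$, gives
$$S(0,r)\le\sqrt{2q/\pi}-q\chi/2\le1/(\pi\chi)<2\beta/5$$
Since $\mathcal P\ge\beta/2-\ln2$, every maximizing sequence in (1.5) at $h=0$ stays away from $a=0$.

## APPENDIX

We prove Lemmas 2.2 and 3.4. It is enough to treat one block. Let $q\le T$ be a step path, and put $\zeta(t)=|\{u:q(u)\le t\}|$. By the Cole–Hopf transformation, the functions in (1.3) are the values at the times $q_l$ of the solution of

$$\partial_tF+\frac12\big(\Delta F+\zeta(t)|\nabla F|^2\big)=0\tag{A.1}$$

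By Girsanov's theorem, the associated chain is the diffusion $dY=\zeta\nabla F\,dt+d\mathsf B$ observed at these times, where $\mathsf B$ is a Brownian motion.

For one spin, $F(T,x)=\ln\cosh x-T/2$. In this case it is standard that $|F_x|\le1$, that $0<F_{xx}\le1$, and that the higher spatial derivatives are bounded. Since $dF_x=F_{xx}\,d\mathsf B$, we get $\mathbb EF_x(t,Y_t)^2\le t$ when $Y_0=0$.

*Proof of Lemma 3.4.* The function $u=F_{xxx}$ solves
$$u_t+\tfrac12u_{xx}+\zeta F_xu_x+3\zeta F_{xx}u=0$$
It vanishes at $x=0$, and $u(T,x)\le0$ for $x\ge0$. By the maximum principle, $u\le0$ for all $x\ge0$. Thus $F_x$ is concave and nonnegative on $[0,\infty)$, and it vanishes at zero. Hence $F_x/x$ is nonnegative and nonincreasing, which is the claim. ∎

*Proof of Lemma 2.2.* We use the following theorem of Boursier and Mourrat: for each $a$, the function $q\mapsto\phi(a,q)$ is concave. See [4, Proposition 6.10], restated in [2, Lemma 2.1]; in the notation of [2], $\phi(a,q)=-g_a(q/2)$.

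Let $x^*$ be the minimizer in the definition of $\phi(a,q)$. Use $x^*$ as a trial point. By (2.2), for any step path $q'$,
$$\phi(a,q+\eta(q'-q))\le\phi(a,q)-\frac\eta2[q'-q,r(q)]+o(\eta)$$
Concavity then gives $\phi(a,q')+\frac12[q',r(q)]\le\phi(a,q)+\frac12[q,r(q)]$. This is the first assertion.

The convergence of $\Phi_{\Sigma_M}$ is also proved in [4]. The following argument gives the overlaps as well. Let $F$ solve (A.1) on $\mathbb R^M$ with
$$F(T,x)=\ln\Big(2^{-M}\sum_{\omega\in\Sigma_M}e^{x\cdot\omega}\Big)-\frac{MT}2$$
Let $F^0$ be the corresponding solution for the whole cube, which is a sum of one-spin solutions. Start their diffusions $Y$ and $Y^0$ at $x^*\mathbf 1$, and drive them by the same Brownian motion. The coordinates of $Y^0$ are i.i.d., and $\mathbb E\tanh Y^0_{T,1}=a$. The drift of each coordinate is at most one, so $|x^*|\le C(a,T)$.

Put $\Psi=F^0-F\ge0$. Since $\sum_i\omega_i=Ma$ on $\Sigma_M$, the shift by $x^*\mathbf 1$ adds $Max^*$ to $F$ and leaves $\nabla F$ unchanged. Hence

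$$\Psi(0,x^*\mathbf 1)=M\big(\phi(a,q)-\Phi_{\Sigma_M}(q)\big),\qquad\hat r_l=\frac{\mathbb E|\nabla F(q_l,Y_{q_l})|^2}M,\qquad r_l=\frac{\mathbb E|\nabla F^0(q_l,Y^0_{q_l})|^2}M$$

By Itô's formula, $\Psi$ has drift $-\frac\zeta2|\nabla\Psi|^2$ along $Y$ and drift $+\frac\zeta2|\nabla\Psi|^2$ along $Y^0$. Therefore

$$\mathbb E\Psi(t,Y_t)\le\Psi(0,x^*\mathbf 1)\le\mathbb E\Psi(T,Y_T^0)\tag{A.2}$$

Now $e^{-\Psi(T,x)}$ is the probability of $\Sigma_M$ under the product measure with means $\tanh x_i$. By Chebyshev's inequality, at least half of this measure lies within
$$j=\Big\lceil\Big|\sum_i\tanh x_i-Ma\Big|+\sqrt{2M}\Big\rceil$$
spin flips of $\Sigma_M$. Each flip changes a weight by a factor of at most $e^{2\|x\|_\infty}$, and at most $(M+1)^j$ points lie within $j$ flips of a given point. Thus
$$\Psi(T,x)\le\ln2+j\big(\ln(M+1)+2\|x\|_\infty\big)$$
At $x=Y_T^0$ we have $\mathbb Ej^2\le CM$ and $\mathbb E\|x\|_\infty^2\le C\ln M$. So all terms in (A.2) are at most $C\sqrt M\ln M$. This proves the convergence of $\Phi_{\Sigma_M}$.

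Finally, $F$ is convex and $0\le\nabla^2F^0\le\mathrm{Id}$, so $\nabla^2\Psi\le\mathrm{Id}$. Since $\Psi\ge0$, this implies $|\nabla\Psi|^2\le2\Psi$. Moreover,
$$|\nabla F(t,Y_t)-\nabla F^0(t,Y_t^0)|\le|\nabla\Psi(t,Y_t)|+|Y_t-Y_t^0|$$
and $|Y_t-Y^0_t|$ is at most the time integral of the left side. Gronwall's lemma and (A.2) bound the second moment of the left side by $C\sqrt M\ln M$. Both gradients have norm at most $\sqrt M$, so
$$|\hat r_l-r_l|\le CM^{-1/4}(\ln M)^{1/2}$$
with $C$ depending only on $a$ and $T$. ∎
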